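\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tc}{t_{\mathrm{cov}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Lp}[1]{\|#1\|_{L^p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian Approximation of Markov Dependent Sums\\ in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

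\begin{document}
\maketitle

\begin{abstract}
We compare a sum $S_n$ of matrices, or of vectors in any normed space, sampled along a Markov chain with its Gaussian limit $G$. For every finite chain with an absolute spectral gap, reversible or not, we prove
\[\bigl|\E\|S_n\|-\sqrt n\,\E\|G\|\bigr|\le C\sqrt{\tc}\;\E\|G\|,\]
where $C$ is universal and $\tc$ is the cover time of the multiplicative reversibilization. The relative error does not depend on the dimension, the norm, or the function being summed. The bound extends to convex Lipschitz functionals, such as the largest eigenvalue, and to all moments. The factor $\sqrt{\tc}$ is optimal for each individual lazy reversible chain, so the cover time determines the Berry--Esseen constant of such a chain. At the cost of one logarithm, a single Gaussian coupling works in all norms at once. We also give a version for general state spaces. Our proof uses convexity and Gaussian changes of measure in place of trace inequalities.
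\end{abstract}

\section{Introduction}
Much of the theory of Markov dependent sums rests on the spectral gap. Let $X_0,X_1,\dots$ be a stationary chain with law $\mu$ and absolute spectral gap $1-\lambda$, let $F$ have mean zero, and put
\[S_n=F(X_0)+\dots+F(X_{n-1}).\]
Chernoff bounds for scalar $F$ go back to Gillman \cite{gillman}. For $d\times d$ Hermitian $F$, Neeman, Shi and Ward \cite{nsw}, building on Garg et al.\ \cite{glss}, proved a Bernstein inequality which gives
\begin{equation}\label{eq:nsw}
\E\|S_n\|\le C\sqrt{\frac{n\,\|\E_\mu F^2\|\log 2d}{1-\lambda}}+C\,\frac{\sup\|F\|\log 2d}{1-\lambda}.
\end{equation}

The central limit theorem says what the answer should eventually be. The vector $S_n/\sqrt n$ converges to a Gaussian $G$, and $\E\|S_n\|\sim\sqrt n\,\E\|G\|$. The leading term of \eqref{eq:nsw} can miss this value by an arbitrarily large factor, through either $1/(1-\lambda)$ or $\log d$. The authors of \cite{nsw} close by asking for a better variance proxy and a less pessimistic measure of dependence, and they expect that non-spectral methods will be needed. The most one could hope for is to replace the right side of \eqref{eq:nsw} by $\sqrt n\,\E\|G\|$ itself, with a matching lower bound. How long must a given chain run before this is correct for every $F$, in every dimension?

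We answer this question for finite chains. Let $\tc$ be the expected time that the reversibilized chain $P^*P$ needs to visit every state. Then, for every nonzero $F$,
\begin{equation}\label{eq:intro}
\frac{\E\|S_n\|}{\sqrt n\,\E\|G\|}=1+O\Bigl(\sqrt{\tc/n}\Bigr)
\end{equation}
with a universal constant. Here $F$ may take values in \emph{any normed space}, the chain may be \emph{nonreversible}, and the initial state is \emph{arbitrary}. Conversely, for each lazy reversible chain there is a matrix-valued $F$ whose largest eigenvalue is far from Gaussian until time $c\,\tc$. The cover time is thus the time at which the central limit theorem takes hold in all norms simultaneously.

It follows that every estimate for the expected norm of a Gaussian vector transfers to the Markov sum with its sharp constant. This applies to the noncommutative Khintchine inequality, to the free probability bounds of \cite{bbvh}, and to suprema of empirical processes. We also obtain tail bounds, and a coupling that locates every eigenvalue. On general state spaces we use the inequality of \cite{nsw} as an input and upgrade it to a Gaussian comparison in every norm. Section~\ref{sec:pca} applies the results to principal component analysis (PCA).

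These results complement \eqref{eq:nsw}. They concern a time-independent $F$, and for runs much shorter than the cover time \eqref{eq:nsw} can be far better.

\subsection{Related work}
In terms of results, the matrix inequalities of \cite{glss,nsw} have been sharpened in their constants (see \cite{kachaiev} and the work of Song discussed there), extended to inhomogeneous chains \cite{zanetti}, and complemented by Rosenthal-type bounds \cite{pxz}. All of these are upper bounds. The closest two-sided result is due to Van Werde and Sanders \cite{vws}, who extend the universality principle of Brailovskaya and van Handel \cite{bvh} to $\psi$-mixing chains. They allow time-dependent functions and compare trace moments. For a fixed $F$ their error grows like $n^{1/3}$, and it acquires powers of $\log d$ when one passes to the operator norm. Tropp \cite{tropp} gives a sharper one-sided comparison for independent sums and martingales, also with a dimensional error. Our additive error is bounded in $n$, and it is not tied to the operator norm.

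For general Banach spaces, Naor, Rao and Regev \cite{nrr} ask which geometric properties are needed for Gillman-type concentration. Rao \cite{rao} gives a chaining bound with a term that grows with the dimension, and Adamczak \cite{adamczak} bounds the tails of suprema through regeneration. Our results show that after the cover time no geometric property is needed. Rates in the multivariate Markov chain central limit theorem, such as those of \cite{srikant,wwr}, are stated in Euclidean terms and depend on the dimension.

In terms of techniques, we rely on the theorem of Ding, Lee and Peres \cite{dlp} that expresses the cover time through the Gaussian free field. Their blanket time theorem concerns one particular norm, the weighted maximum norm of the visit counts. Lemma~\ref{lem:visits} is a variant of it, proved through the sub-Gaussian increments of local times found in \cite{kklv}. The stack representation of a chain is classical \cite{df}. Our interpolation is of Slepian--Stein type \cite{cck}, and Gaussian density ratios were used in a central limit theorem by Zhai \cite{zhai}. Positivity of a second derivative also drives the argument of \cite{tropp}. What we add is a change of measure controlled by the maximum of the free field, and a multiscale argument that passes from independent sums to the chain with no loss.

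\section{Main Results}\label{sec:results}
Our first three theorems use the following two assumptions.

\begin{assumption}\label{ass:chain}
$P$ is a transition matrix on a finite set $\X$ with $|\X|\ge2$, and $\mu$ is a strictly positive stationary distribution. The chain $P^*P$ is irreducible, where $P^*$ is the adjoint of $P$ in $L^2(\mu)$. The states $X_0,X_1,\dots$ are driven by $P$, and $X_0$ is arbitrary.
\end{assumption}

\begin{assumption}\label{ass:F}
$B$ is a real normed space, and $F:\X\to B$ satisfies $\sum_x\mu_xF(x)=0$.
\end{assumption}

Irreducibility of $P^*P$ is equivalent to a positive absolute spectral gap. Let $G$ be the centered Gaussian vector in $B$ with $\E\,\ell(G)^2=\lim_n n^{-1}\E\,\ell(S_n)^2$ for all linear functionals $\ell$. Let $\tc$ and $\thit$ be the largest expected cover time and the largest expected hitting time of $P^*P$. Matthews' bound gives $\thit\le\tc\le(1+\log|\X|)\thit$. If $P$ is lazy, meaning that $P(x,x)\ge1/2$ for all $x$, the Dirichlet forms of $P^*P$ and $(P+P^*)/2$ agree up to a factor of two. By \cite{dlp} their cover times are then comparable. In particular, for a lazy reversible chain $\tc$ is comparable to the cover time of $P$ itself.

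Throughout, $C$ and $c$ are positive universal constants. For a random vector $Y$ we write $\Lp{Y}=(\E\|Y\|^p)^{1/p}$.

\begin{theorem}[Markov Gaussian Comparison]\label{thm:main}
Suppose Assumptions \ref{ass:chain} and \ref{ass:F} hold. Let $\varphi:B\to\R$ be convex and $1$-Lipschitz. Then for all $n\ge1$,
\[\bigl|\E\varphi(S_n)-\E\varphi(\sqrt n\,G)\bigr|\le C\sqrt{\tc}\;\E\|G\|.\]
If also $\varphi\ge0$, then for all $p\ge1$,
\[\bigl|\Lp{\varphi(S_n)}-\Lp{\varphi(\sqrt n\,G)}\bigr|\le C\sqrt{\tc+p\,\thit}\;\Lp{G}.\]
\end{theorem}

Taking $\varphi=\|\cdot\|$ gives \eqref{eq:intro}. No bound on $\|F\|$ appears. The next theorem removes convexity at the cost of a logarithm.

\begin{theorem}[Markov Gaussian Coupling]\label{thm:coupling}
Suppose Assumption \ref{ass:chain} holds and let $n\ge1$. One can construct, jointly with the chain, a Gaussian vector $W\in\R^\X$ with the following property. For every $B$ and $F$ as in Assumption \ref{ass:F}, the vector $G_F=\sum_xW_xF(x)$ has the law of $G$, and
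\[\E\|S_n-\sqrt n\,G_F\|\le C\sqrt{\tc}\,\log\Bigl(2+\frac n{\tc}\Bigr)\,\E\|G\|.\]
\end{theorem}

Let $\kappa(P)$ be the least number that can replace $C\sqrt{\tc}$ in the first inequality of Theorem~\ref{thm:main}, for all $n$, $X_0$, $B$, $F$ and $\varphi$. We regard it as the Berry--Esseen constant of the chain.

\begin{theorem}[Optimality]\label{thm:lower}
Suppose Assumption \ref{ass:chain} holds.
\begin{enumerate}
\item $c\sqrt{\thit}\le\kappa(P)\le C\sqrt{\tc}$. The lower bound already holds for scalar $F$ and $n\to\infty$.
\item If $P$ is lazy and reversible, then $\kappa(P)\ge c\sqrt{\tc}$. Moreover, there is a nonzero $F$ with values in the diagonal matrices such that $\lambda_{\max}(S_n)\le\frac12\E\lambda_{\max}(\sqrt n\,G)$ surely, for all $n\le c\,\tc$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:main} is sharp up to a constant for each lazy reversible chain, and up to $C\sqrt{\log|\X|}$ for each chain. If $F$ is unrestricted, then the hitting time is needed even in dimension one. Passing to infinite dimension only replaces it by the cover time.

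We record two consequences, proved in the appendix. Write $\sigma^2=\sup_{\|\ell\|\le1}\E\,\ell(G)^2$ for the weak variance.

\begin{corollary}[Tail Bounds]\label{cor:tail}
Under Assumptions \ref{ass:chain} and \ref{ass:F}, for every $u\ge1$, with probability at least $1-e^{-u}$,
\[\|S_n\|\le\Bigl(\sqrt n+C\sqrt{\tc+u\,\thit}\Bigr)\bigl(\E\|G\|+C\sigma\sqrt u\bigr).\]
\end{corollary}

\begin{corollary}[Eigenvalues]\label{cor:matrix}
Under the same assumptions, let $B$ be the Hermitian matrices of any size with the operator norm, and fix $A\in B$. Then
\[\bigl|\E\lambda_{\max}(A+S_n)-\E\lambda_{\max}(A+\sqrt n\,G)\bigr|\le C\sqrt{\tc}\,\E\|G\|.\]
In the coupling of Theorem~\ref{thm:coupling}, the ordered eigenvalues satisfy
\[\E\max_k\bigl|\lambda_k(A+S_n)-\lambda_k(A+\sqrt n\,G_F)\bigr|\le C\sqrt{\tc}\,\log(2+n/\tc)\,\E\|G\|.\]
\end{corollary}

On a general state space there is no cover time. Its role is played by a Gaussian width that depends on $F$.

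\begin{assumption}\label{ass:general}
$P$ is a Markov kernel on a general state space with stationary distribution $\mu$ and absolute spectral gap $1-\lambda>0$, and $X_0\sim\mu$. The normed space $B$ is finite-dimensional, and $F\in L^2(\mu;B)$ is nonzero with mean zero. With $g=\sum_{k\ge0}P^kF$, the vector $g(X_1)-Pg(X_0)$ lies almost surely in a bounded subset $K$ of the support of $G$.
\end{assumption}

\begin{theorem}[General State Spaces]\label{thm:general}
Suppose Assumption \ref{ass:general} holds. Give the support of $G$ the inner product for which $G$ is a standard Gaussian, with Euclidean norm $|\cdot|$, and set
\[m_n=\E\sup_{v\in K}|\ip vG|+\sup_{v\in K}|v|\,\sqrt{\frac{\log n}{1-\lambda}}.\]
If $n\ge3$ and $n\ge Cm_n^2$, then for every convex $1$-Lipschitz $\varphi:B\to\R$,
\[\bigl|\E\varphi(S_n)-\E\varphi(\sqrt n\,G)\bigr|\le Cm_n\,\E\|G\|.\]
\end{theorem}

The number $m_n$ does not depend on the norm of $B$. The spectral gap enters only through the error term.

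\subsection{Roadmap}
In Section~\ref{sec:start} we write $S_n$ as a martingale plus a small boundary term. We attach to each state a stack of independent moves. The martingale is then a sum over initial segments of the stacks, and it would be an independent sum if their lengths were deterministic. These lengths have relative fluctuations of order $\sqrt{\tc/n}$.

Section~\ref{sec:indep} treats independent sums. Along a Gaussian interpolation, we must compare Hessians at points that differ by one summand. We move this difference into the Gaussian part. The resulting density is controlled, for all summands at once, by the maximum of the free field. The Hessians of a convex function are nonnegative, so we obtain a relative error in which the norm plays no role.

Section~\ref{sec:final} removes the randomness of the lengths. Adding entries to the stacks increases convex functionals, so the martingale is nearly sandwiched between two independent sums. To make the exceptional events harmless, we cut time into geometrically shrinking blocks and let each block smooth the one before it. The proof of Theorem~\ref{thm:general} uses the same change of measure and is in the appendix.

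\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We work in a finite-dimensional Euclidean space $\V$ with norm $|\cdot|$ and standard Gaussian vector $\Gamma$. Covariances are operators on $\V$, with operator norm $\|\cdot\|_\op$ and the trace inner product. The space also carries a seminorm $\|\cdot\|$, and \emph{Lipschitz} means $1$-Lipschitz for this seminorm. Let $\mathcal C$ be the class of nonnegative convex Lipschitz functions on $\V$.

Fix $p\ge1$ and a bounded set $K\subset\V$, and put
\[w(z)=\sup_{v\in K}|\ip vz|,\qquad\rho=\sup_{v\in K}|v|,\qquad m=\E w(\Gamma)+\rho\sqrt p,\qquad\omega_p=\Lp\Gamma.\]
Floors, maxima and inequalities of vectors in $\R^\X$ are taken coordinatewise, and $\osc z=\max_xz_x-\min_xz_x$.

\subsection{Gaussian vectors}
We use four standard facts.

\emph{Monotonicity.} The Gaussian expectation of a convex function increases with the covariance, by Jensen's inequality. In particular, for an operator $A$ and a vector $v$,
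\begin{equation}\label{eq:ideal}
\Lp{A\Gamma}\le\|A\|_\op\,\omega_p,\qquad\|v\|\le2|v|\,\omega_1.
\end{equation}

\emph{Concentration.} If $h$ has Euclidean Lipschitz constant $L$, then $\E e^{r(h(\Gamma)-\E h(\Gamma))}\le e^{r^2L^2/2}$ for all real $r$. This applies to $w$ with $L=\rho$.

\emph{Change of measure.} For $\beta>0$ and $v\in\V$,
\begin{equation}\label{eq:cm}
\E\psi(\beta\Gamma+v)=\E[\psi(\beta\Gamma)D_v],\qquad D_v=\exp\Bigl(\frac{\ip v\Gamma}\beta-\frac{|v|^2}{2\beta^2}\Bigr).
\end{equation}

\emph{Smoothing.} For Lipschitz $\varphi$ put $\varphi_A(z)=\E\varphi(z+A^{1/2}\Gamma)$ and $\varphi_s=\varphi_{sI}$. If $A\succeq sI$ with $s>0$, and $H$ is symmetric, integration by parts gives $\ip H{\nabla^2\varphi_A(z)}=s^{-1/2}\E\ip{\nabla\varphi_{A-sI}(z+\sqrt s\,\Gamma)}{H\Gamma}$. Also $\frac d{dr}\varphi_{A+rH}=\frac12\ip H{\nabla^2\varphi_{A+rH}}$. By \eqref{eq:ideal}, whenever $A,A'\succeq sI$,
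\begin{equation}\label{eq:smooth}
|\ip H{\nabla^2\varphi_A}|\le\frac{\|H\|_\op\,\omega_1}{\sqrt s},\qquad|\varphi_A-\varphi_{A'}|\le\frac{\|A-A'\|_\op\,\omega_1}{\sqrt s}.
\end{equation}

\subsection{Markov chains and the free field}\label{sec:gff}
Under Assumption~\ref{ass:chain}, let $\Lambda_x$ be the covariance matrix of the coordinate vector $\delta_Y$ when $Y\sim P(x,\cdot)$. Then
\[\Lambda:=\sum_x\mu_x\Lambda_x=\diag(\mu)-P^\top\diag(\mu)P\]
is the Laplacian of the connected network with conductances $\mu_x(P^*P)(x,y)$. We take
\[\V=\Bigl\{v\in\R^\X:\sum_xv_x=0\Bigr\},\qquad\ip v{v'}=v^\top\Lambda^+v',\qquad K=\operatorname{conv}\{\delta_x-\delta_y:x,y\in\X\}.\]
Then $\Gamma$ has covariance matrix $\Lambda$. Writing $V_x$ for $\Lambda_x$ viewed as a covariance operator on $\V$, we have $\sum_x\mu_xV_x=I$.

The vector $\eta=\Lambda^+\Gamma$ is the Gaussian free field of the network, and $w(\Gamma)=\osc\eta$. The effective resistance is $R(x,y)=|\delta_x-\delta_y|^2=\E(\eta_x-\eta_y)^2$, so $\rho^2=\max R$. By Cauchy--Schwarz,
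\begin{equation}\label{eq:res}
R(x,y)=\max_{g\text{ nonconstant}}\frac{(g(x)-g(y))^2}{g^\top\Lambda g}.
\end{equation}
Taking $g$ to be the indicator of $x$ gives
\begin{equation}\label{eq:mu}
1/\mu_x\le\rho^2\quad\text{for all }x.
\end{equation}

The total conductance is one, so $R(x,y)$ is the commute time of $P^*P$, and $\thit\le\rho^2\le2\thit$. Theorem 1.9 of \cite{dlp}, with the majorizing measure theorem, states that $c\,\tc\le(\E\osc\eta)^2\le C\tc$. Hence
\begin{equation}\label{eq:m}
c\sqrt{\tc+p\,\thit}\le m\le C\sqrt{\tc+p\,\thit}.
\end{equation}

We need two more published results. The first combines generic chaining with the majorizing measure theorem \cite[Theorems 8.5.5 and 8.6.1]{vershynin}. If a random $Z\in\R^\X$ satisfies $\Pr(|Z_x-Z_y|>Lr\sqrt{R(x,y)})\le2e^{-r^2}$ for all $x,y$ and $r>0$, then
\begin{equation}\label{eq:chain}
\Pr\bigl(\osc Z>CL(\E\osc\eta+\rho\sqrt u)\bigr)\le2e^{-u}\qquad(u>0).
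\end{equation}
The second is Freedman's inequality \cite{freedman}. A real martingale started at zero, with increments bounded by $b$ and predictable variance at most $v$, has final value exceeding $r$ in modulus with probability at most $2\exp(-r^2/(2v+2br/3))$.

\section{Starting point}\label{sec:start}
By conditioning we may take $X_0$ deterministic. Define
\[M_t=\sum_{j=1}^t\bigl(\delta_{X_j}-P(X_{j-1},\cdot)\bigr),\qquad N_x(t)=\#\{0\le j<t:X_j=x\}.\]
Then $M_t$ is a martingale in $\V$ with increments in $K$. Let $g=\sum_{k\ge0}P^kF$, so that $g-Pg=F$, and write $v\cdot g=\sum_xv_xg(x)$. We have
\begin{equation}\label{eq:poisson}
S_n=(M_n+\delta_{X_0}-\delta_{X_n})\cdot g,
\end{equation}
and $\Gamma\cdot g$ has the law of $G$. We give $\V$ the seminorm $\|v\|=\|v\cdot g\|_B$, so that $\omega_p=\Lp G$. By \eqref{eq:ideal}, $\|\delta_{X_0}-\delta_{X_n}\|\le2\rho\omega_1$. It therefore suffices to compare $M_n$ with $\sqrt n\,\Gamma$.

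Let $Y_{x,i}\sim P(x,\cdot)$ be independent, for $x\in\X$ and $i\ge1$. We realize the chain by moving to $Y_{x,i}$ after the $i$th visit to $x$. For a vector $k$ of nonnegative integers, put
\[U(k)=\sum_x\sum_{i\le k_x}\bigl(\delta_{Y_{x,i}}-P(x,\cdot)\bigr),\qquad\mathcal G_k=\sigma(Y_{x,i}:x\in\X,\ i\le k_x).\]
Then $M_t=U(N(t))$. For deterministic $k$, $U(k)$ is an independent sum with covariance $\sum_xk_xV_x$. By \eqref{eq:mu},
\begin{equation}\label{eq:cov}
(s-\rho^2)I\preceq\Cov U(\fl{s\mu})\preceq sI\qquad(s\ge0).
\end{equation}

\begin{lemma}\label{lem:stack}
Fix $t$ and write $N=N(t)$.
\begin{enumerate}
\item If $k\ge N$ is a function of the path $(X_0,\dots,X_t)$, then, given the path, $U(k)-M_t$ is distributed as a fresh copy of $U(k-N)$.
\item If $k$ is deterministic, then $\{N\le k\}\in\mathcal G_k$ and $\E[U(N\vee k)\mid\mathcal G_k]=U(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
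The event that the chain follows a given path prescribes the entries which that path reads, and no others. This proves (1) and the first claim of (2). Next,
\[U(N\vee k)-U(k)=\sum_x\sum_{i>k_x}\mathbf 1_{\{N_x\ge i\}}\bigl(\delta_{Y_{x,i}}-P(x,\cdot)\bigr).\]
The event $\{N_x\ge i\}$ says that the $i$th visit to $x$ occurs before time $t$. It is determined by the entries other than $Y_{x,i}$. So each term has conditional mean zero.
\end{proof}

We next bound the fluctuation $\Delta_t=\max_x|N_x(t)/\mu_x-t|$.

\begin{lemma}\label{lem:visits}
There is a universal $C_1\ge1$ such that, for all integers $t\ge m^2$ and $i\ge1$ and every initial state,
\[\Pr(\Delta_t>iC_1m\sqrt t)\le2e^{-ip}.\]
\end{lemma}
\begin{proof}
Let $h\ge\max(2t,\rho^2)$. Let $\tau$ be the first time at which some $N_x/\mu_x$ reaches $h$, or $t$ if that is earlier. Put $Z_x=N_x(\tau)/\mu_x$. By \eqref{eq:mu}, $0\le Z_x\le2h$.

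Fix $x\ne y$ and write $R=R(x,y)$. Let $f=\mathbf 1_x/\mu_x-\mathbf 1_y/\mu_y$, and let the scalar function $\gamma$ solve $\gamma-P\gamma=f$. By \eqref{eq:res},
\[\gamma^\top\Lambda\gamma=\|\gamma\|_{L^2(\mu)}^2-\|\gamma-f\|_{L^2(\mu)}^2\le2(\gamma(x)-\gamma(y))\le2\sqrt{R\,\gamma^\top\Lambda\gamma}.\]
Thus $\gamma^\top\Lambda\gamma\le4R$ and $0\le\gamma(x)-\gamma(y)\le2R$. Since $\gamma$ is harmonic off $\{x,y\}$, the maximum principle gives $\osc\gamma\le2R$.

By \eqref{eq:poisson}, $Z_x-Z_y$ differs from $M_\tau\cdot\gamma$ by at most $2R\le2\sqrt{hR}$. In particular $|M_\tau\cdot\gamma|\le4h$. This stopped martingale has increments bounded by $2R$ and predictable variance at most $2h\,\gamma^\top\Lambda\gamma\le8hR$. Freedman's inequality gives
\[\Pr(|M_\tau\cdot\gamma|>r)\le2\exp\bigl(-r^2/(22hR)\bigr)\]
for $r\le4h$, and hence for all $r$. So \eqref{eq:chain} applies with $L=C\sqrt h$. Taking $u=ip$, we find a universal $C_0\ge1$ such that $\osc Z\le C_0m\sqrt{ih}$ with probability at least $1-2e^{-ip}$.

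Choose $h=2t+4C_0^2im^2$. On this event $\osc Z<h/2$. Since $\sum_x\mu_xZ_x=\tau\le h/2$, we get $\max Z<h$, and so $\tau=t$. Then $\Delta_t\le\osc Z\le Cim\sqrt t$.
\end{proof}

\section{Comparing independent sums}\label{sec:indep}
The following lemma holds for any $\V$ and $K$.

\begin{lemma}\label{lem:indep}
Let $S=\sum_i\xi_i$ be a finite sum of independent centered vectors with values in $K$. Let $V=\Cov S$, and let $Z$ be a centered Gaussian vector with covariance $V$.
\begin{enumerate}
\item If $V\succeq(s/2)I$ with $s>0$, and $\varphi\in\mathcal C$, then
\[\bigl|\Lp{\varphi(S)}-\Lp{\varphi(Z)}\bigr|\le2m\omega_p+\frac{Cm}{\sqrt s}\Lp S.\]
\item If $s\ge m^2$ and $\varphi$ is Lipschitz, then
\[|\E\varphi_s(S)-\E\varphi_s(Z)|\le Cm\omega_1\|V\|_\op/s.\]
\end{enumerate}
\end{lemma}
\begin{proof}
In case (1) let $f=\varphi^p$ and $b=m^2$. In case (2) let $f=\varphi$ and $b=s$. For $\theta\in[0,1]$, let $Y_\theta$ be $\sqrt\theta S$ plus an independent centered Gaussian with covariance $(1-\theta)V+bI$.

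Fix $\theta\in(0,1)$. Define $\beta$ by $2\beta^2=(1-\theta)s/2+m^2$ in case (1), and by $2\beta^2=s$ in case (2). We can then write
\[Y_\theta=Y+Z',\qquad Y=\sqrt\theta S+\beta\Gamma,\]
where $S,\Gamma,Z'$ are independent and $Z'$ is Gaussian with covariance at least $\beta^2I$. The function $h(y)=\E f(y+Z')$ is smooth, and its derivatives grow at most polynomially. Differentiating gives
\begin{equation}\label{eq:deriv}
2\frac d{d\theta}\E f(Y_\theta)=\theta^{-1/2}\E\ip S{\nabla h(Y)}-\E\ip V{\nabla^2h(Y)}.
\end{equation}

Let $\xi_i'$ be independent copies of the $\xi_i$, let $r$ be an independent uniform variable on $[0,1]$, and put $v_i=\sqrt\theta(r\xi_i'-\xi_i)$. Since $\xi_i$ is centered, we may subtract $\nabla h(Y-\sqrt\theta\xi_i)$ from $\nabla h(Y)$ in $\E[\ip{\xi_i}{\nabla h(Y)}\mid\Gamma]$. We write the difference as an integral of the Hessian and replace $\xi_i$ by its copy. This gives
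\begin{align}
\theta^{-1/2}\E[\ip S{\nabla h(Y)}\mid\Gamma]&=\sum_i\E[\ip{\xi_i'}{\nabla^2h(Y+v_i)\xi_i'}\mid\Gamma],\label{eq:T1}\\
\E\ip V{\nabla^2h(Y)}&=\sum_i\E\ip{\xi_i'}{\nabla^2h(Y)\xi_i'}.\label{eq:T2}
\end{align}
The two sums differ only through the shifts $v_i$, which are independent of $\Gamma$. We have $|\ip{v_i}\Gamma|\le2w(\Gamma)$ and $|v_i|\le2\rho$. So the densities in \eqref{eq:cm} satisfy, for all $i$ at once,
\[|D_{\pm v_i}-1|\le\delta:=e^Q-1,\qquad Q=2w(\Gamma)/\beta+2\rho^2/\beta^2.\]
The variable $\delta$ depends only on $\Gamma$. Since $\beta\ge m/2$, Gaussian concentration gives $\|Q\|_{L^{2p}}\le Cm/\beta$ and $\|e^Q\|_{L^{2p}}\le\exp(\E Q+4p\rho^2/\beta^2)\le C$. As $\delta\le Qe^Q$, we obtain
\begin{equation}\label{eq:delta}
\Lp\delta\le Cm/\beta.
\end{equation}

For (1), use \eqref{eq:cm} to write the $i$th term of \eqref{eq:T2} as $\E[D_{-v_i}\ip{\xi_i'}{\nabla^2h(Y+v_i)\xi_i'}]$. The function $h$ is convex, so these quadratic forms are nonnegative. By \eqref{eq:T1}, the modulus of \eqref{eq:deriv} is therefore at most
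\begin{align*}
\theta^{-1/2}\E[\delta\ip S{\nabla h(Y)}]&\le p\,\theta^{-1/2}\E[\delta\,\|S\|\,\varphi(Y_\theta)^{p-1}]\\
&\le p\,\theta^{-1/2}\Lp\delta\Lp S\Lp{\varphi(Y_\theta)}^{p-1}.
\end{align*}
The last step uses H\"older's inequality and the independence of $\delta$ and $S$. We may assume that $\varphi$ is not identically zero, so that $\Lp{\varphi(Y_\theta)}>0$. Using \eqref{eq:delta} and $\beta^2\ge(1-\theta)s/4$, we get
\[\Bigl|\frac d{d\theta}\Lp{\varphi(Y_\theta)}\Bigr|\le\frac{Cm}{\sqrt{s\theta(1-\theta)}}\Lp S.\]
Now integrate over $\theta$. Removing the Gaussian of covariance $m^2I$ costs at most $m\omega_p$ at each endpoint.

For (2), change measure in the other direction. The expectation of \eqref{eq:T1} equals $\E\ip A{\nabla^2h(Y)}$, where
\[A=\sum_i\E[D_{v_i}\,\xi_i'\otimes\xi_i'\mid\Gamma,(\xi_j)_j].\]
We have $-\delta V\preceq A-V\preceq\delta V$. By \eqref{eq:smooth}, the modulus of \eqref{eq:deriv} is at most $\E\delta\,\|V\|_\op\,\omega_1/\beta$. Apply \eqref{eq:delta} and integrate.
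\end{proof}

We return to the chain. For $\varphi\in\mathcal C$ and a count vector $k$, define
\[\T_k\varphi(z)=\Lp{\varphi(z+U(k))}.\]
The operator $\T_k$ maps $\mathcal C$ to itself, and $\T_k\T_{k'}=\T_{k+k'}$. Jensen's inequality gives $\T_k\varphi\ge\varphi$. So $\T_k\varphi$ is increasing in $k$.

\begin{corollary}\label{cor:stack}
For all $\varphi\in\mathcal C$, $z\in\V$ and $s\ge0$,
\[\bigl|\T_{\fl{s\mu}}\varphi(z)-\Lp{\varphi(z+\sqrt s\,\Gamma)}\bigr|\le Cm\omega_p.\]
\end{corollary}
\begin{proof}
We may take $z=0$. Let $S=U(\fl{s\mu})$, and suppose first that $s\ge C_2m^2$ for a large constant $C_2$. By \eqref{eq:cov}, Lemma~\ref{lem:indep}(1) applies. With $\varphi=\|\cdot\|$ it gives $\Lp S\le(\sqrt s+2m)\omega_p+\frac12\Lp S$, so $\Lp S\le C\sqrt s\,\omega_p$. For general $\varphi$ the error in the lemma is then at most $Cm\omega_p$. By \eqref{eq:cov}, replacing $Z$ by $\sqrt s\,\Gamma$ costs at most $\rho\omega_p$.

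If $s<C_2m^2$, monotonicity gives $\Lp S\le\Lp{U(\fl{C_2m^2\mu})}\le Cm\omega_p$. Both quantities are then within $Cm\omega_p$ of $\varphi(0)$.
\end{proof}

Call $f\in\mathcal C$ \emph{$(a,H)$-flat} if $\T_kf\le f+iH$ for every integer $i\ge1$ and every count vector $k\le ia\mu$. Averaging over long stacks produces flat functions.

\begin{corollary}\label{cor:flat}
If $\varphi\in\mathcal C$, $s\ge0$ and $a>0$, then $\T_{\fl{s\mu}}\varphi$ is $(a,H)$-flat with $H=(Cm+a/\sqrt{s+a})\,\omega_p$.
\end{corollary}
\begin{proof}
If $k\le ia\mu$, then $\fl{s\mu}+k\le\fl{(s+ia)\mu}$. Apply Corollary~\ref{cor:stack} at $s$ and at $s+ia$, and use $\sqrt{s+ia}-\sqrt s\le ia/\sqrt{s+a}$.
\end{proof}

\section{Final bounds}\label{sec:final}
We use the following partition of time. Given integers $n\ge q\ge1$, let $J$ be the largest integer with $(2^J-1)q\le n$. Put $t_j=2^{J-j}q$ for $2\le j\le J$, and let $t_1$ be the remainder. Then
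\begin{equation}\label{eq:blocks}
n=t_1+\dots+t_J,\qquad2^{J-j}q\le t_j\le3\cdot2^{J-j}q,\qquad t_j\le6\cdot2^{-j}n.
\end{equation}
Write $M^{(j)}=M_{t_1+\dots+t_j}$, with $M^{(0)}=0$.

\subsection{Convex functionals}
We first treat one block.

\begin{lemma}\label{lem:block}
Let $t\ge m^2$ be an integer, let $a=C_1m\sqrt t$, and put $k_i=\fl{(t+ia)_+\mu}$ for $i\in\mathbb Z$. If $f$ is $(a,H)$-flat, then for every integer $j\ge1$, every $z$ and every initial state,
\[\T_{k_{-j}}f(z)-Ce^{-j/2}H\le\Lp{f(z+M_t)}\le\T_{k_j}f(z)+Ce^{-j/2}H.\]
\end{lemma}
\begin{proof}
We may take $z=0$. Write $N=N(t)$.

For the upper bound let $\iota=\min\{i\ge j:N\le k_i\}$. This is a bounded function of the path. Lemma~\ref{lem:stack}(1) and Jensen's inequality give
\[\Lp{f(M_t)}\le\Lp{f(U(k_\iota))}.\]
By Lemma~\ref{lem:stack}(2), $\iota$ is also a stopping time for the filtration $(\mathcal G_{k_i})_{i\ge j}$. Since $a\ge\rho^2$, \eqref{eq:mu} gives $k_{i+1}-k_i\le2a\mu$. By flatness,
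\[\E\bigl[f(U(k_{\iota\wedge(i+1)}))^p\mid\mathcal G_{k_i}\bigr]^{1/p}\le f(U(k_{\iota\wedge i}))+2H\mathbf 1_{\{\iota>i\}}.\]
Take $L^p$ norms and sum over $i\ge j$. Lemma~\ref{lem:visits} gives $\Pr(\iota>i)^{1/p}\le2e^{-i}$, so
\[\Lp{f(U(k_\iota))}\le\T_{k_j}f(0)+4H\sum_{i\ge j}e^{-i}.\]

For the lower bound put $k'=(k_{-j}-N)_+$. Using Lemma~\ref{lem:stack}(2) with Jensen's inequality, and then Lemma~\ref{lem:stack}(1),
\[\T_{k_{-j}}f(0)\le\Lp{f(U(N\vee k_{-j}))}=\Lp{(\T_{k'}f)(M_t)}.\]
Always $k'\le\Delta_t\mu$, and $k'=0$ if $\Delta_t\le ja$. By flatness and Lemma~\ref{lem:visits}, the right side is at most
\[\Lp{f(M_t)}+H\sum_{i>j}i\Pr(\Delta_t>(i-1)a)^{1/p}\le\Lp{f(M_t)}+Ce^{-j/2}H.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:m} and \eqref{eq:poisson}, the second statement follows once we prove
\begin{equation}\label{eq:goal}
\bigl|\Lp{\varphi(M_n)}-\Lp{\varphi(\sqrt n\,\Gamma)}\bigr|\le Cm\omega_p\qquad(\varphi\in\mathcal C).
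\end{equation}
The first statement then follows by taking $p=1$, using $(\varphi+L)_+$, and letting $L\to\infty$.

Let $q=\lceil m^2\rceil$, and suppose first that $n\ge q$. With the blocks \eqref{eq:blocks}, put
\[a_j=C_1m\sqrt{t_j},\qquad s_j^\pm=(t_j\pm ja_j)_+,\qquad f_J^\pm=\varphi,\qquad f_{j-1}^\pm=\T_{\fl{s_j^\pm\mu}}f_j^\pm.\]
The margin $ja_j$ is chosen so that both the margins and the errors in Lemma~\ref{lem:block} are summable.

We claim that $f_j^\pm$ is $(a_j,Cjm\omega_p)$-flat for $1\le j\le J$. Apply Corollary~\ref{cor:flat} with $s=s_{j+1}^\pm$, or with $s=0$ when $j=J$. If $j<J$ and $s\ge t_{j+1}/2$, then $a_j/\sqrt s\le Cm$. Otherwise either $j=J$ or $(j+1)a_{j+1}>t_{j+1}/2$. In both cases $t_j\le Cj^2m^2$, so $\sqrt{a_j}\le Cjm$. This proves the claim.

Apply Lemma~\ref{lem:block} to block $j$, with parameter $j$, conditionally on the earlier blocks. Taking $L^p$ norms gives
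\begin{align*}
\Lp{f_j^+(M^{(j)})}&\le\Lp{f_{j-1}^+(M^{(j-1)})}+Cje^{-j/2}m\omega_p,\\
\Lp{f_j^-(M^{(j)})}&\ge\Lp{f_{j-1}^-(M^{(j-1)})}-Cje^{-j/2}m\omega_p.
\end{align*}
Summing over $j$,
\[f_0^-(0)-Cm\omega_p\le\Lp{\varphi(M_n)}\le f_0^+(0)+Cm\omega_p.\]
Here $f_0^\pm=\T_{k^\pm}\varphi$ with $k^\pm=\sum_j\fl{s_j^\pm\mu}$. Put $b=2\sum_jja_j$. By \eqref{eq:blocks}, $b\le Cm\sqrt n$. Since $a_j\mu_x\ge1$ for all $j$ and $x$,
\[\fl{(n-b)_+\mu}\le k^-\le k^+\le\fl{(n+b)\mu}.\]
Now \eqref{eq:goal} follows from Corollary~\ref{cor:stack} and $|\sqrt{(n\pm b)_+}-\sqrt n|\le b/\sqrt n\le Cm$.

If $n<q$, the martingale property and the case just proved give $\Lp{M_n}\le\Lp{M_q}\le Cm\omega_p$. Both terms in \eqref{eq:goal} are then within $Cm\omega_p$ of $\varphi(0)$.
\end{proof}

\subsection{Coupling}
Without convexity we lose monotonicity in $k$, and each block costs the same amount.

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
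Take $p=1$ and $q=\lceil m^2\rceil$. Fix any seminorm on $\V$ and a Lipschitz function $\varphi$. Let $q\le s\le t\le3s$, and define $a$ and $k_i$ as in Lemma~\ref{lem:block}. Then $a\le Cm\sqrt s\le Cs$. Lemma~\ref{lem:indep}(2), \eqref{eq:smooth} and \eqref{eq:cov} give, for all $z$,
\begin{align}
|\E\varphi_s(z+U(k))-\varphi_s(z)|&\le Cim\omega_1\quad\text{if }k\le ia\mu,\label{eq:c1}\\
|\E\varphi_s(z+U(k_1))-\varphi_{s+t}(z)|&\le Cm\omega_1.\label{eq:c2}
\end{align}

Let $\iota=\min\{i\ge1:N(t)\le k_i\}$ and $\iota'=\max(1,\lceil\Delta_t/a\rceil)$. Then $\iota\le\iota'$ and $k_\iota-N(t)\le2\iota'a\mu$. Lemma~\ref{lem:visits} gives $\E\iota'\le C$. Conditioning on the path and using \eqref{eq:c1},
\[|\E\varphi_s(z+M_t)-\E\varphi_s(z+U(k_\iota))|\le Cm\omega_1.\]
Conditioning on each $\mathcal G_{k_i}$ in turn and using \eqref{eq:c1} again,
\[|\E\varphi_s(z+U(k_\iota))-\E\varphi_s(z+U(k_1))|\le Cm\omega_1\sum_{i\ge1}\Pr(\iota>i)\le Cm\omega_1.\]
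With \eqref{eq:c2}, this shows that $|\E\varphi_s(z+M_t)-\varphi_{s+t}(z)|\le Cm\omega_1$ for every initial state.

If $n\ge q$, apply this bound to block $j$ of \eqref{eq:blocks}, with $s=q+t_{j+1}+\dots+t_J=2^{J-j}q$. Summing gives $|\E\varphi_q(M_n)-\varphi_{n+q}(0)|\le CJm\omega_1$. Removing the extra variance $q$ costs at most $2\sqrt q\,\omega_1$. So the vector $\nu=M_n+\delta_{X_0}-\delta_{X_n}$ satisfies
\[|\E\varphi(\nu)-\E\varphi(\sqrt n\,\Gamma)|\le L\omega_1,\qquad L=C\sqrt{\tc}\log(2+n/\tc).\]
This also holds for $n<q$, since then $\E\|\nu\|+\E\|\sqrt n\,\Gamma\|\le Cm\omega_1$.

By Kantorovich duality, each seminorm admits a coupling with $\E\|\nu-\sqrt n\,\Gamma\|\le L\,\E\|\Gamma\|$. The couplings form a weakly compact convex set, and the seminorms with $\E\|\Gamma\|\le1$ form a convex set. The cost $\E\|\nu-\sqrt n\,\Gamma\|$ is affine in each argument. It is weakly continuous in the coupling, because the marginals are fixed and integrable. Under these conditions Fan's minimax theorem \cite{fan} exchanges the minimum over couplings with the supremum over seminorms. So one coupling works for all seminorms.

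Extend this coupling to the path by sampling the path conditionally on $\nu$. The map $F\mapsto g$ is given by a fixed matrix, so $\Gamma\cdot g=\sum_xW_xF(x)$ for a linear image $W$ of $\Gamma$. By \eqref{eq:poisson}, this $W$ has the required property.
\end{proof}

\subsection{Optimality}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (1), the upper bound is Theorem~\ref{thm:main}. Take a scalar function $g$, let $F=g-Pg$, and let $\varphi$ be the identity. Starting from $x$, we have $\E S_n=g(x)-P^ng(x)\to g(x)-\E_\mu g$. Since $\E|G|\le\sqrt{g^\top\Lambda g}$, it follows that $\osc g\le2\kappa(P)\sqrt{g^\top\Lambda g}$. By \eqref{eq:res}, $\kappa(P)\ge\rho/2\ge\sqrt{\thit}/2$.

For (2), let $F(y)$ be the diagonal matrix with entries $1-\mathbf 1_{\{y=x\}}/\mu_x$, $x\in\X$. Then $\lambda_{\max}(S_n)\le n$. Let $G_x$ be the diagonal entries of $G$, and put $f=\mathbf 1_x/\mu_x-\mathbf 1_y/\mu_y$. The operator $P$ is self-adjoint with nonnegative spectrum, so
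\[\E(G_x-G_y)^2=\ip f{(I+P)(I-P)^{-1}f}_{L^2(\mu)}\ge\ip f{(I-P^2)^{-1}f}_{L^2(\mu)}=R(x,y).\]
The Sudakov--Fernique inequality gives $b:=\E\lambda_{\max}(G)\ge\E\max\eta\ge c\sqrt{\tc}$. For $n\le b^2/4$ we get $\lambda_{\max}(S_n)\le\frac12\sqrt n\,b$, which is the second claim.

Since $\sum_x\mu_xG_x=0$, we have $\E\|G\|\le2b$. So $\kappa(P)\ge\sqrt n/4$ for every $n\le b^2/4$. This gives $\kappa(P)\ge cb$ when $b\ge2$. When $b<2$, part (1) gives $\kappa(P)\ge1/2\ge b/4$.
\end{proof}

\section{An Application to Markov PCA}\label{sec:pca}
One motivation in \cite{nsw} is PCA by a token that walks on a network of machines. Machine $x$ holds a real symmetric matrix $A_x$. The target is the leading eigenvector $v_1$ of $A=\sum_x\mu_xA_x$, and the estimate is the leading eigenvector $\hat v$ of $\hat A=n^{-1}\sum_{j<n}A_{X_j}$. The bound in \cite{nsw} on the squared error has the factor $\log d/(1-\lambda)$ in its leading term. After the cover time we can replace that term by the one given by the limit law.

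Let $\chi_1>\chi_2$ be the top two eigenvalues of $A$. Let $G$ and $\sigma$ correspond to $F(x)=A_x-A$ and the operator norm. Put $T=(\chi_1I-A)^+$, $\zeta=TGv_1$ and $\sigma_1^2=\|\Cov\zeta\|_\op$. The vector $\zeta$ is the limit in law of $\sqrt n(\hat v-v_1)$, for the natural choice of sign.

\begin{theorem}[Markov PCA]\label{thm:pca}
Suppose Assumption~\ref{ass:chain} holds. Let $0<\varepsilon\le1$, $u\ge1$, and
\[n\ge\frac C{\varepsilon^2}\Bigl(\tc+u\,\thit+\frac{(\E\|G\|+\sigma\sqrt u)^2}{(\chi_1-\chi_2)^2}\Bigr).\]
Then with probability at least $1-2e^{-u}$,
\[\sqrt{1-\ip{\hat v}{v_1}^2}\le(1+\varepsilon)\,\frac{\E\|\zeta\|_2+C\sigma_1\sqrt u}{\sqrt n}.\]
\end{theorem}
\begin{proof}
Put $E=\hat A-A$. Apply Corollary~\ref{cor:tail} to $F$ and to the vector-valued function $TFv_1$. With probability at least $1-2e^{-u}$,
\[\|E\|\le\frac{\varepsilon(\chi_1-\chi_2)}{16},\qquad\|TEv_1\|_2\le\Bigl(1+\frac\varepsilon4\Bigr)\frac{\E\|\zeta\|_2+C\sigma_1\sqrt u}{\sqrt n}.\]
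The first bound implies that $\hat v$ is not orthogonal to $v_1$. So $\hat v$ is a multiple of $v_1+y$ with $y\perp v_1$. Let $\hat\chi$ be its eigenvalue. Applying $T$ to the eigenvalue equation gives
\[y=TEv_1+T(E-(\hat\chi-\chi_1)I)y.\]
Since $|\hat\chi-\chi_1|\le\|E\|$, the last term has length at most $\varepsilon\|y\|_2/8$. Hence $\|y\|_2\le\|TEv_1\|_2/(1-\varepsilon/8)$. Finally, $\sqrt{1-\ip{\hat v}{v_1}^2}\le\|y\|_2$.
\end{proof}

\section{Discussion}
We have shown that one parameter of a finite chain controls Gaussian approximation for all functions and all norms. For lazy reversible chains it is, up to constants, the best possible parameter. Noncommutativity plays no part in the proof, and the matrix statements are special cases of statements about convex functions.

Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm:coupling} is necessary. For nonreversible chains, Theorem~\ref{thm:lower} leaves a gap of order $\sqrt{\log|\X|}$ in the value of $\kappa(P)$. It would also be useful to allow time-dependent functions, and to remove the boundedness condition from Theorem~\ref{thm:general}.

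\appendix
\section{Proofs for Section \ref{sec:results} (Main Results)}
\subsection{The corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Apply Theorem~\ref{thm:main} with $p=u$ and $\varphi(z)=(\|z\|-\sqrt n\,\E\|G\|)_+$. Gaussian concentration gives $\Lp{\varphi(\sqrt n\,G)}\le C\sigma\sqrt{nu}$ and $\Lp G\le\E\|G\|+C\sigma\sqrt u$. By Markov's inequality, $\varphi(S_n)\le e\Lp{\varphi(S_n)}$ with probability at least $1-e^{-u}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
The map $z\mapsto\lambda_{\max}(A+z)$ is convex and $1$-Lipschitz, so the first claim follows from Theorem~\ref{thm:main}. The second follows from Theorem~\ref{thm:coupling} and Weyl's inequality.
\end{proof}

\subsection{General state spaces}
Here $\V$ is the support of $G$, $\Gamma=G$, and $K$ is the set in Assumption~\ref{ass:general}. We keep the notation $w,\rho,\omega_1$, but now write $m=m_n$. The martingale differences $\xi_i=g(X_i)-Pg(X_{i-1})$ have covariance $I$. Hence
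\[1\le\dim\V=\E|\xi_1|^2\le\rho^2\le m^2\le n.\]
Fix a convex Lipschitz $\varphi$. Stacks are not available, so we compare one step at a time.

\begin{lemma}\label{lem:step}
There is a universal $C_3\ge1$ with the following property. Let $A\succeq sI$, and suppose that $\varepsilon:=C_3m/\sqrt s\le1/2$. If $\xi\in K$ is centered with covariance $V$, then for all $z$,
\[\varphi_{A+(1-\varepsilon)V}(z)-\omega_1n^{-2}\le\E\varphi_A(z+\xi)\le\varphi_{A+(1+\varepsilon)V}(z)+\omega_1n^{-2}.\]
\end{lemma}
\begin{proof}
Put $\beta^2=s/2\ge2m^2$ and $H(y)=\nabla^2\varphi_{A-\beta^2I}(z+\beta y)$. By convexity and \eqref{eq:smooth}, $0\preceq H\preceq\omega_1I$. For $v\in[0,1]K$ and $r\in[0,2]$,
\[\nabla^2\varphi_A(z+v)=\E H(\Gamma+v/\beta),\qquad\nabla^2\varphi_{A+rV}(z)=\E H\bigl((I+rV/\beta^2)^{1/2}\Gamma\bigr).\]
With respect to the law of $\Gamma$, the first Gaussian law has density $D_v$. The second has density between $e^{-\rho^2/\beta^2}$ and $e^{w(y)^2/\beta^2}$ at $y$, because $\tr V\le\rho^2$ and $\ip y{Vy}\le w(y)^2$. On $\Omega=\{w\le4m\}$ both densities therefore lie in $[1-\varepsilon/4,1+\varepsilon/4]$, if $C_3$ is large.

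We also have $w(v/\beta)\le\rho$ and $I+rV/\beta^2\preceq2I$. By Gaussian concentration, both laws give $\Omega^c$ probability at most $n^{-3}$. Let $\bar H=\E[H(\Gamma)\mathbf 1_\Omega(\Gamma)]$. Then both Hessians lie between $(1-\varepsilon/4)\bar H$ and $(1+\varepsilon/4)\bar H+\omega_1n^{-3}I$.

Put $b=\ip V{\bar H}/2\ge0$. Taylor's formula with integral remainder, and integration in $r$, give
\begin{align*}
(1-\varepsilon/4)b&\le\E\varphi_A(z+\xi)-\varphi_A(z)\le(1+\varepsilon/4)b+\omega_1n^{-2},\\
r(1-\varepsilon/4)b&\le\varphi_{A+rV}(z)-\varphi_A(z)\le r(1+\varepsilon/4)b+\omega_1n^{-2}.
\end{align*}
Take $r=1\pm\varepsilon$ and compare.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $M_i=\xi_1+\dots+\xi_i$, so that $S_n=M_n+g(X_0)-g(X_n)$. We have
\[I=\Cov_\mu(g)-\Cov_\mu(Pg)\succeq(1-\lambda^2)\Cov_\mu(g).\]
The same inequality on $B$ shows that $g$ takes values in $\V$. By \eqref{eq:ideal}, the boundary term has expected norm at most $C\rho\omega_1/\sqrt{1-\lambda}\le Cm\omega_1$.

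Let $V_i=\E[\xi_i\otimes\xi_i\mid X_{i-1}]$. Then $V_i-I$ is a centered function of $X_{i-1}$, with $\|V_i-I\|_\op\le\rho^2$ and $\|\E(V_i-I)^2\|_\op\le\rho^2$. For a sum over $t$ consecutive indices, the Markov matrix Bernstein inequality of \cite{nsw} states that
\[\Pr\Bigl(\Bigl\|\sum_i(V_i-I)\Bigr\|_\op\ge y\Bigr)\le2(\dim\V)^2\exp\Bigl(-\frac{c(1-\lambda)y^2}{\rho^2(t+y)}\Bigr).\]
So if $t\ge m^2$, the event $\mathcal A=\{\|\sum_iV_i-tI\|_\op\le Cm\sqrt t\}$ has probability at least $1-n^{-3}$.

Consider a block of $t\le n$ steps, indexed for convenience by $1,\dots,t$, with $M_0$ the value at its start. Let $t/6\le s\le2t$ and $\varepsilon=C_3m/\sqrt{s/2}$. Choose $C_4$ so that, whenever $\varepsilon\le1/2$, on $\mathcal A$ both operators $(1\pm\varepsilon)\sum_iV_i$ are within $a:=C_4m\sqrt t$ of $tI$. Then choose $q=\lceil C_5m^2\rceil$ so large that $t\ge q$ implies $\varepsilon\le1/2$ and $a\le t/24$. Assume $t\ge q$, and define the predictable decreasing sequences
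\[A_i^\pm=(s+t\pm a)I-(1\pm\varepsilon)\sum_{l\le i}V_l.\]
Stop each at the last $i\le t$ with $A_i^\pm\succeq(s/2)I$. This is a stopping time, by predictability. By Lemma~\ref{lem:step}, the stopped process $\varphi_{A_i^+}(M_i)$ is a supermartingale and $\varphi_{A_i^-}(M_i)$ is a submartingale, up to an error of $\omega_1n^{-2}$ per step.

On $\mathcal A$ we have $(s/2)I\preceq A_t^-\preceq sI\preceq A_t^+$. So neither process is stopped early, and $\varphi_{A_t^-}\le\varphi_s\le\varphi_{A_t^+}$. Off $\mathcal A$, all values involved are within $Cn^{3/2}\omega_1$ of $\varphi(0)$, by \eqref{eq:ideal}. Therefore
\[\E\varphi_{s+t-a}(M_0)-\frac{C\omega_1}n\le\E\varphi_s(M_t)\le\E\varphi_{s+t+a}(M_0)+\frac{C\omega_1}n.\]

The hypothesis on $n$ gives $n\ge q$. Apply the last display to the blocks \eqref{eq:blocks}, with $a_j=C_4m\sqrt{t_j}$ and $s=s_j^\pm=q+\sum_{l>j}(t_l\pm a_l)$. These values lie in $[t_j/6,2t_j]$. Summing over the blocks gives
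\[\varphi_{s_0^-}(0)-C\omega_1\le\E\varphi_q(M_n)\le\varphi_{s_0^+}(0)+C\omega_1.\]
Finally $|s_0^\pm-n|\le Cm\sqrt n$, so $|\varphi_{s_0^\pm}(0)-\E\varphi(\sqrt n\,G)|\le Cm\omega_1$. Also $|\varphi_q-\varphi|\le\sqrt q\,\omega_1\le Cm\omega_1$. This completes the proof.
\end{proof}

\end{document}
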